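# Spectral Universality in the Curvature of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jacobian $J$ of a deep orthogonal network can be tuned so that its spectrum approaches a universal law at large depth. We ask whether universality survives one derivative higher, for the input Hessian $H$ of a random readout. We send the width to infinity first, work at a critical fixed point, and assume a smooth nonlinearity that is nondegenerate at the origin. For both orthogonal and Gaussian weights, we prove that the rescaled free cumulants of linear combinations of $H$ and $J^TJ$ depend on the network, to leading order in depth, only through the variance of the Jacobian spectrum, provided this variance stays away from zero. Their generating function is given by Kepler's equation. In the orthogonal double scaling limit we obtain a new universal law with explicit density and edges. When the variance diverges, the large curvatures follow a universal profile that ends at the reciprocal of the Laplace limit. In the double scaling limit we also find the exact noise level beyond which a least squares reconstruction loss has a positive fraction of negatively curved directions at the true input.

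## 1 INTRODUCTION

Free probability gives a detailed account of the first derivative of a wide random network. Building on [2], Pennington, Schoenholz and Ganguli [1] computed the singular values of the input-output Jacobian at any depth, under a freeness assumption that was later proved [3, 4]. They found that when the weights are orthogonal and the signal variance shrinks suitably with depth, the spectrum converges. Smooth nonlinearities as different as Erf and SiLU share the same limit.

Much less is known about the second derivative, which controls the bending of decision boundaries and the convexity of problems in which the network must be inverted. Poole et al. [5] computed the principal curvatures of decision boundaries numerically. For scalar inputs, the variance of the second derivative is known to grow linearly with depth at criticality [6]. For the Hessian with respect to the weights, Pennington and Bahri [7] predicted the onset of negative eigenvalues by assuming that its Gauss–Newton and residual parts are free.

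This leads to a natural question: does the universality class of the Jacobian also determine the curvature? For the smooth nonlinearities defined in Section 2.1, and with the width sent to infinity before the depth, we show that it does, up to an explicit scale. We compute the limiting spectrum of the Hessian and of its combinations with the Gauss–Newton matrix, from which it is not free. The same formula describes the large curvatures of critical networks whose Jacobian variance diverges, including all those with Gaussian weights.

The closest mathematical work does not concern networks. Our layer recursion is that of a *free perpetuity*, whose stationary law and tails were studied by Belinschi, Kołodziejek and Szpojankowski [8]. We need its behavior after finitely many steps. The case with no additive term is treated in [8, 9], and our cumulant expansion extends the argument given for it in [8]. The quadratic case of our master equation is equivalent to the limit equation of Auer and Voit [10] for Hua–Pickrell diffusions, at their parameter $\hat a=0$. The explicit solution they give is for $\hat a=-1$, and it reappears in Theorem 7(iii). We have not found the Kepler solution in the literature.

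## 2 PRELIMINARIES

### 2.1 Problem Setup

We use the network of [1], of width $N$ and depth $L$:
$$
h^l=W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad J=\frac{\partial x^L}{\partial x^0}.
$$
The biases are i.i.d. $\mathcal N(0,\sigma_b^2)$. The weights are $W^l=\sigma_wO^l$, where the $O^l$ are either Haar orthogonal or have i.i.d. $\mathcal N(0,1/N)$ entries. We draw a readout $r\sim\mathcal N(0,I_N)$, and all these variables are independent. Our object is the input Hessian
$$
H=\nabla^2_{x^0}\,(r\cdot x^L).
$$

We call $\phi$ **admissible** if it is $C^2$ with $\phi'$ and $\phi''$ bounded, $\phi(0)=0$, $\phi'(0)\neq0$, and
$$
\phi''(x)=c\,x^{k-1}+o(|x|^{k-1})\qquad(x\to0)\tag{1}
$$
for some $c\ne0$ and some integer $k\geq1$. SiLU and GELU have $k=1$, while tanh and Erf have $k=2$.

### 2.2 Review of Signal Propagation

Let $\langle\cdot\rangle$ denote the average over independent $h\sim\mathcal N(0,q)$ and $Z\sim\mathcal N(0,1)$. The network is critical, with fixed point variance $q>0$, when [1, 5]
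$$
\sigma_w^2\langle\phi'(h)^2\rangle=1,\qquad q=\sigma_w^2\langle\phi(h)^2\rangle+\sigma_b^2.\tag{2}
$$
We assume (2) throughout, and we start at the fixed point by taking a deterministic input with $|x^0|^2=N\langle\phi^2\rangle$. If $\phi(0)=0$, every $q>0$ is attainable, because Gaussian integration by parts gives
$$
q\langle\phi'^2\rangle-\langle\phi^2\rangle=q\langle(\phi'-\phi/h)^2\rangle\ge0.
$$

Two numbers will summarize the network:
$$
t=L\big(\sigma_w^4\langle\phi'^4\rangle-1-s_1\big),\qquad \gamma^2=\frac{L\,\sigma_w^4\langle\phi''^2\rangle}{t}.\tag{3}
$$
Here $s_1=0$ for orthogonal weights and $s_1=-1$ for Gaussian weights. The number $t$ is the variance $\sigma^2_{JJ^T}$ of the Jacobian spectrum found in [1], and $\gamma$ is our unit of curvature. The *double scaling limit* of [1] takes orthogonal weights and lets $q\to0$ as $L\to\infty$, so that $t\to\sigma_0^2\in(0,\infty)$.

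We treat first and second derivatives together through the family
$$
Q_a=H/\gamma+\sinh(a)\,J^TJ,\qquad a\in\mathbb R.\tag{4}
$$

### 2.3 Review of Free Probability

We work with the free cumulants $\kappa_n$ of a law and their series $C(w)=\sum_{n\ge1}\kappa_nw^n$. The Stieltjes transform $G$ satisfies $zG=1+C(G)$, and the S-transform is $S(z)=C^{-1}(z)/z$. Cumulants are multilinear, and a cumulant of order at least two vanishes if one of its entries is a scalar.

If the families $\{a_i\}$ and $\{b_i\}$ are free, then [12, Theorem 14.4]
$$
\kappa_n(a_1b_1,\dots,a_nb_n)=\sum_{\pi\in NC(n)}\kappa_\pi[a_1,\dots,a_n]\;\kappa_{\mathrm{Kr}(\pi)}[b_1,\dots,b_n].\tag{5}
$$
The sum runs over noncrossing partitions, and the Kreweras complement $\mathrm{Kr}(\pi)$ has $n+1-|\pi|$ blocks.

## 3 MASTER EQUATION FOR CURVATURE

### 3.1 Backpropagation of Hessians

Let $g^l$ be the gradient of $r\cdot x^L$ with respect to $x^l$, and set
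$$
A^l=\sigma_w\,\mathrm{diag}\big(\phi'(h^l_i)\big),\qquad E^l=\gamma^{-1}\sigma_w^2\,\mathrm{diag}\big(\phi''(h_i^l)\,g_i^l\big).
$$
By the chain rule, $Q_a$ is the last term $Q^0$ of the recursion
$$
Q^L=\sinh(a)\,I,\qquad Q^{l-1}=(O^l)^T\big(A^lQ^lA^l+E^l\big)O^l.\tag{6}
$$
Each layer thus distorts the curvature it receives and adds some of its own.

The infinite-width version of (6) uses the commuting variables
$$
A=\sigma_w\phi'(h),\qquad E=\gamma^{-1}\sigma_w^2\phi''(h)Z.
$$
A *free layer* is the map on laws
$$
Q\longmapsto AQA+E,\qquad Q\text{ free from }(A,E).\tag{7}
$$
For Gaussian weights, it is followed by a second step of the form (7) in which $E=0$ and $A^2$ is Marchenko–Pastur distributed, with all free cumulants equal to one.

**Proposition 1.** *Let $\phi$ be $C^2$ and not affine, with $\phi'$ and $\phi''$ bounded. At fixed $L$, as $N\to\infty$, the eigenvalue distribution of $Q_a$ converges weakly in probability to the law $\mu_{L,a}$ obtained by applying $L$ free layers to the constant $\sinh a$.*

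The proof, in Section 1 of the supplementary material (SM), accounts for the dependence of $A^l$ and $E^l$ on the weights.

### 3.2 The Effect of One Layer

Put $B=A^2$. Since $A$ and $E$ commute, cyclicity of the trace shows that $AQA+E$ and $BQ+E$ have the same moments. Criticality gives $\langle B\rangle=1$, and clearly $\langle E\rangle=0$. Applying (5) yields the following expansion (SM Sec. 2), in which $\kappa_m(V)$ means $\kappa_m(V,\dots,V)$.

**Lemma 2.** *If $C$ is the cumulant series of $Q$, then*
$$
\kappa_n(BQ+E)=\kappa_n(Q)+n\,[w^n]\sum_{m\ge2}\frac1m\,\kappa_m\big(C(w)B+wE\big)+T_n,\tag{8}
$$
*where $T_n$ collects the terms of (5) in which $\pi$ has at least two blocks that are not singletons.*

### 3.3 The Large Depth Limit

When every layer is weak, $T_n$ is negligible and (8) becomes a differential equation in the fraction $\ell\in[0,1]$ of layers traversed.

**Theorem 3.** *Apply $L$ steps of (7) to a constant $\alpha$, using a commuting pair $(A,E)$ that depends on $L$. Suppose that $X=A^2-1$ and $E$ are centered, and that $L\langle X^iE^j\rangle\to\nu_{ij}\in\mathbb R$ whenever $i+j\ge2$. Then the cumulant series converges coefficientwise to $C(1,w)$, where*
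$$
\partial_\ell C=w\,\frac{d}{dw}\Psi\big(C(\ell,w),w\big),\qquad C(0,w)=\alpha w,\tag{9}
$$
$$
\Psi(C,w)=\sum_{i+j\ge2}\binom{i+j}{i}\frac{\nu_{ij}}{i+j}\,C^iw^j.
$$

We call (9) the master equation. It is proved in SM Sec. 2.

## 4 SPECIAL CASES OF THE MASTER EQUATION

### 4.1 Jacobian Spectra

With $E=0$ and $\alpha=1$, the recursion computes $J^TJ$. Then $\Psi$ depends only on $C$, and (9) is solved by $C=we^{\ell\Psi'(C)}$. Hence $S(z)=e^{-\Psi'(z)}$. The choices $\Psi=\sigma_0^2C^2/2$ and $\Psi=\sigma_0^2(C-\log(1+C))$ give
$$
S=e^{-\sigma_0^2z}\qquad\text{and}\qquad S=e^{-\sigma_0^2z/(1+z)},
$$
which are the smooth and Bernoulli classes of [1].

The examples of the Bernoulli class in [1] are piecewise linear, so their Hessians vanish almost surely. The question of curvature therefore belongs to the smooth class.

### 4.2 Smooth Networks and Kepler's Equation

For admissible $\phi$ in the double scaling limit, only $\nu_{20}=\nu_{02}=\sigma_0^2$ survive (SM Sec. 3). Thus $\Psi=\frac12\sigma_0^2(C^2+w^2)$. Substituting $C=\sum_n c_n(\sigma_0^2\ell)^{n-1}w^n$ into (9) gives
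$$
c_1=\sinh a,\qquad (n-1)\,c_n=\frac n2\Big(\mathbf 1_{n=2}+\sum_{d=1}^{n-1}c_dc_{n-d}\Big).\tag{10}
$$
For $R(w)=\sum_nc_nw^{n-1}$, this says that $wR'=\frac12\big(w^2(1+R^2)\big)'$. The solution is
$$
R(w)=\sinh y,\qquad y=a+w\cosh y.\tag{11}
$$
Indeed, (11) gives $w^2(1+R^2)=(y-a)^2$, and $(y-a)y'=w\cosh(y)\,y'=wR'$. Lagrange inversion then yields
$$
c_n(a)=\frac1{(n-1)!}\,\frac{d^{\,n-2}}{da^{\,n-2}}\cosh^na\qquad(n\ge2).\tag{12}
$$
Under the substitution $y=i(\vartheta+\pi/2)$, the second equation in (11) becomes Kepler's equation $\vartheta-e\sin\vartheta=\text{const}$, with eccentricity $e=iw$.

## 5 UNIVERSALITY IN CURVATURE SPECTRA

### 5.1 One Formula Along the Critical Line

The numbers $c_n(a)$ are not tied to the double scaling limit. They govern both weight ensembles, uniformly along the critical line.

**Theorem 4.** *Let $\phi$ be admissible, and fix $a\in\mathbb R$, $n\geq1$ and $q_0,t_0>0$. There is a constant $K$ such that every critical network with orthogonal or Gaussian weights, $q\le q_0$ and $t\ge t_0$ satisfies*
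$$
\left|\frac{\kappa_n(\mu_{L,a})}{t^{\,n-1}}-c_n(a)\right|\le K\left(\frac1L+\frac1{\sqrt{Lt}}\right).\tag{13}
$$

The proof is in SM Sec. 3. To turn cumulants into densities, consider for $t\in(0,\infty]$ the points $y=\xi+i\eta$ with $0\le\eta<\pi$ and
$$
(\xi-a)\tanh\xi+\frac{|y-a|^2}{t}=\eta\cot\eta.\tag{14}
$$
They form an arc with two real endpoints $\xi_-<a<\xi_+$ (SM Sec. 4).

**Proposition 5.**

*(i) For $t<\infty$, the numbers $t^{n-1}c_n(a)$ are the free cumulants of a probability law $\rho_{t,a}$. As $y$ runs over the arc (14), its density is traced out by*
$$
x(y)=\sinh y+\frac{t\cosh y}{y-a},\qquad \rho_{t,a}(x)=\frac{|y-a|^2\cosh\xi\,\sin\eta}{\pi t^2\,(\sinh^2\xi+\cos^2\eta)}.\tag{15}
$$
*Its support is the interval $[x(\xi_-),x(\xi_+)]$.*

*(ii) There is a positive measure $\mathcal K_a$, supported on a compact interval, with $\int x^{n-2}\,d\mathcal K_a=c_n(a)$ for all $n\geq2$. As $y$ runs over the arc (14) with $t=\infty$, its density is traced out by*
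$$
x=\frac{\sinh\xi\,\sin\eta}{\eta},\qquad \mathcal K_a(x)=\frac{\cosh\xi\,\sin\eta}{\pi}.\tag{16}
$$

**Corollary 6.** *Let $\phi$ be admissible, let $L\to\infty$, and keep $q$ bounded.*

*(i) In the double scaling limit, $\mu_{L,a}\to\rho_{\sigma_0^2,a}$ weakly and in all moments.*

*(ii) If $t\to\infty$, as happens for Gaussian weights or for fixed $q$, then for every $x>0$*
$$
t\,\mu_{L,a}\big((tx,\infty)\big)\longrightarrow\int_x^\infty\frac{\mathcal K_a(du)}{u^2},
$$
*and likewise on the negative axis.*

*Proof.* Part (i) follows from (13), because a compactly supported law is determined by its moments. For (ii), let $\lambda\sim\mu_{L,a}$. The $n$th free cumulant of $\lambda/t$ is $(c_n+o(1))/t$, so products of two or more cumulants are $O(t^{-2})$. Hence $t\,\mathbb E(\lambda/t)^n\to c_n$. The law of $\lambda/t$, weighted by $tu^2$, therefore converges to $\mathcal K_a$ in moments, and so weakly. ∎

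### 5.2 The Shape of Decision Boundaries

Take $a=0$, so that $Q_a=H/\gamma$. The odd cumulants vanish, and $c_2,c_4,c_6=1,\frac23,\frac45$. In the double scaling limit, the spectrum has variance $\sigma_0^2$, kurtosis $2+\frac23\sigma_0^2$, and edges
$$
\pm\min_{\xi>0}\Big(\sinh\xi+\sigma_0^2\,\frac{\cosh\xi}{\xi}\Big).
$$
A rotation invariant Gaussian random function would give a semicircle, of kurtosis $2$. The Gaussian process description of wide networks therefore misses this spectrum.

The principal curvatures of the level set of $r\cdot x^L$ through $x^0$ are the eigenvalues of $H/|g^0|$ compressed to a hyperplane, and $|g^0|^2/N\to1$ (SM Sec. 1). By interlacing, their limiting distribution in units of $1/|x^0|$ is $\rho_{\sigma_0^2,0}$ dilated by
$$
\Gamma=\lim_{q\to0}\gamma\sqrt{\langle\phi^2\rangle}=\frac k2\sqrt{\frac{\langle Z^{2k-2}\rangle}{\operatorname{Var}(Z^k)}}.\tag{17}
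$$
This limit is computed in SM Sec. 3. The nonlinearity enters only through the integer $k$, and only as a scale.

When $t\to\infty$, Corollary 6(ii) says that a fraction of order $1/t$ of the eigenvalues of $H$ have size of order $\gamma t$. In units of $\gamma t$, their profile ends at
$$
\min_{\xi>0}\frac{\cosh\xi}{\xi}=1.5088\ldots=\frac1{0.6627\ldots},
$$
the reciprocal of the Laplace limit of celestial mechanics. Near the origin the profile behaves as $1/(\pi u^2)$, in agreement with the stationary tail in [8, Theorem 1.6].

### 5.3 The Onset of Negative Curvature

Suppose we observe a noisy output $x^L-\varepsilon r$ and try to recover the input by least squares. At the true input, the Hessian of half the squared error is
$$
J^TJ+\varepsilon H=\varepsilon\gamma\,Q_a,\qquad \sinh a=\frac1{\varepsilon\gamma}.
$$
The two summands are not free. For example, $c_3=\frac32(\sinh^3a+\sinh a)$ contains a mixed term that freeness would forbid. The negative eigenvalues can still be counted exactly, and the answer involves the Jacobian law of [1] at four times the variance.

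**Theorem 7.** *Let $\phi$ be admissible. Let $N\to\infty$ and then take the double scaling limit. Let $s>0$ be a random variable whose square has S-transform $e^{-4\sigma_0^2z}$, and put $Y=\sigma_0^2+\log s$.*

*(i) The fraction of negative eigenvalues of $Q_a$ converges in probability to $n(a)=\mathbb P(Y>a)$.*

*(ii) We have $n(a)=0$ if and only if*
$$
a\ \ge\ a_*:=\operatorname{arsinh}\sigma_0+\sigma_0\sqrt{1+\sigma_0^2}.\tag{18}
$$
*As $a\uparrow a_*$,*
$$
n(a)\sim\frac{2\,(a_*-a)^{3/2}}{3\pi\,\sigma_0^{3/2}(1+\sigma_0^2)^{1/4}}.
$$

*(iii) If $\phi'\ne0$ almost everywhere, the eigenvalue distribution of $(J^TJ)^{-1}H/\gamma$ converges weakly in probability to the law of $\sinh Y$.*

The proof is in SM Sec. 5. The law of $\sinh Y$ is the one found for Hua–Pickrell diffusions in [10]. It is a free counterpart of Bougerol's identity [14], whose matrix version is in [11].

By (17) and (18), a positive fraction of negative directions appears exactly when the ratio of noise to signal amplitudes, $\varepsilon/\sqrt{\langle\phi^2\rangle}$, exceeds $1/(\Gamma\sinh a_*)$. Table 1 evaluates this threshold.

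**Table 1: Curvature of nonlinearities in the double scaling limit**

| $\phi(h)$ | $k$ | $q$ at large $L$ | $\Gamma$ | Threshold at $\sigma_0=1/2$ |
|---|---|---|---|---|
| SiLU | 1 | $\sigma_0^2/(4L)$ | $1/2$ | $1.62$ |
| $\tanh h$ | 2 | $\sigma_0/\sqrt{8L}$ | $1/\sqrt2$ | $1.14$ |
| $\operatorname{erf}(\sqrt\pi h/2)$ | 2 | $\sqrt2\,\sigma_0/(\pi\sqrt L)$ | $1/\sqrt2$ | $1.14$ |

## 6 DISCUSSION

For admissible nonlinearities, spectral universality extends from the Jacobian to the Hessian, and no new shape parameter is needed. In the double scaling limit, the variance of the Jacobian spectrum fixes the distribution of curvatures and the onset of nonconvexity, up to the scale $\Gamma$. When that variance diverges, the same solution of Kepler's equation describes the large curvatures.

These results have three limitations. As in [1], the width goes to infinity before the depth. The theorems concern fractions of eigenvalues, so they allow a vanishing fraction beyond the edges, and (18) does not assert that the Hessian is positive definite. Finally, the readout or residual is independent of the weights. It would be interesting to follow the threshold along an optimization trajectory, where this independence is lost.

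## References

[1] J. Pennington, S. S. Schoenholz, S. Ganguli. The emergence of spectral universality in deep networks. AISTATS, 2018.

[2] J. Pennington, S. S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. NeurIPS, 2017.

[3] B. Collins, T. Hayase. Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal case. arXiv:2103.13466.

[4] G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.

[5] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

[6] P. Singh, P. Singh. Critical initialization destabilizes higher input derivatives in wide scalar-input networks. arXiv:2609.09244.

[7] J. Pennington, Y. Bahri. Geometry of neural network loss surfaces via random matrix theory. ICML, 2017.

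[8] S. Belinschi, B. Kołodziejek, K. Szpojankowski. Free perpetuities I: existence, subordination and tail asymptotics. arXiv:2503.10319.

[9] N. Sakuma, H. Yoshida. New limit theorems related to free multiplicative convolution. Studia Math. 214, 2013.

[10] M. Auer, M. Voit. Hua–Pickrell diffusions and differential equations related with pseudo-Jacobi polynomials. arXiv:2602.14719.

[11] T. Assiotis. A matrix Bougerol identity and the Hua–Pickrell measures. arXiv:1707.09915.

[12] A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

[13] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys. 264, 2006.

[14] P. Bougerol. Exemples de théorèmes locaux sur les groupes résolubles. Ann. Inst. H. Poincaré B 19, 1983.

[15] P. Biane. On the free convolution with a semi-circular distribution. Indiana Univ. Math. J. 46, 1997.

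---

# Supplementary Material

## 1 Free probability and deep Hessians

We prove Proposition 1, adapting the invariance argument of Collins and Hayase [3]. The depth is fixed and limits are in probability.

We use the asymptotic freeness of Haar orthogonal matrices [13] in the following form. If two families of matrices have bounded norms and convergent distributions, and one family is conjugated by an independent Haar orthogonal matrix, then the two become asymptotically free. We also use that a symmetric perturbation of rank $p$ changes an eigenvalue distribution function by at most $p/N$.

**Forward pass.** The vector $h^l$ has a rotation invariant law. If $|x^{l-1}|^2/N\to\langle\phi^2\rangle$, then $|h^l|^2/N\to q$ by (2). So $h^l$ lies within $o(\sqrt N)$ of a vector with i.i.d. $\mathcal N(0,q)$ entries. Since $\phi$ is Lipschitz, $|x^l|^2/N\to\langle\phi^2\rangle$. By induction these statements hold at every layer.

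**Invariance.** For $l<L$, let $U$ be an orthogonal matrix that fixes $x^l$ and depends only on $h^l$. Replacing $W^{l+1}$ by $W^{l+1}U$ preserves the law of the parameters and leaves the forward pass unchanged. It sends $(g^l,Q^l)$ to $(U^Tg^l,U^TQ^lU)$. Thus, given $h^l$, the law of $(g^l,Q^l)$ is invariant under the stabilizer of $x^l$. This also holds for $l=L$. There are two consequences.

(a) Given $h^l$, the component of $g^l$ orthogonal to $x^l$ has a uniformly distributed direction.

(b) Given $(h^l,g^l)$, the law of $Q^l$ is invariant under conjugation by the orthogonal matrices that fix both $x^l$ and $g^l$.

**Backward pass.** The component of $g^l$ along $x^l$ is $r\cdot(\partial x^L/\partial x^l)\,x^l/|x^l|$. It is $O(1)$, because $r$ is independent of this Jacobian, whose norm is $O(1)$.

Suppose that $|g^l|^2/N\to1$, as is true for $l=L$. By (a), $g^l$ lies within $o(\sqrt N)$ of a standard Gaussian vector independent of $h^l$. Hence the empirical law of the diagonal entries of $(A^l,E^l)$ converges to the law of $(A,E)$, and $|A^lg^l|^2/N\to\langle A^2\rangle=1$.

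Now $g^{l-1}=(O^l)^TA^lg^l$. For orthogonal weights this gives $|g^{l-1}|^2/N\to1$ at once. For Gaussian weights, $A^lg^l$ depends on $O^l$ only through $O^lx^{l-1}$. The part of $g^{l-1}$ orthogonal to $x^{l-1}$ is therefore conditionally Gaussian, with variance $|A^lg^l|^2/N$ per coordinate, and the same conclusion holds.

**The limiting laws.** Since $A$ and the Marchenko–Pastur variable are bounded, all laws produced by finitely many free layers have $L^p$ norms $O(\sqrt p)$. They are thus determined by their moments.

**Induction on layers.** Assume that the eigenvalue distribution of $Q^l$ converges to the claimed law, that of a variable $Q$. By (b), we may conjugate $Q^l$ by a Haar element $V$ of the stabilizer of $x^l$ and $g^l$.

Such a $V$ can be built from an independent Haar matrix $\hat V\in O(N)$. Take an orthonormal basis $e_1,e_2$ of the span of $x^l$ and $g^l$, and multiply $\hat V$ on the left by at most two reflections that return $\hat Ve_1,\hat Ve_2$ to $e_1,e_2$. Then $V-\hat V$ has rank at most two, so we may use $\hat V$ in place of $V$.

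Next clip the eigenvalues of $Q^l$ and $E^l$ to $[-M,M]$. By asymptotic freeness, the clipped version of $A^l\hat V^TQ^l\hat VA^l+E^l$ converges in distribution to the clipped version of $AQA+E$. As $M\to\infty$, the limiting rank fraction of the clipping error tends to zero by tightness. The clipped free variables converge to $AQA+E$ in every $L^p$. This proves the step (7), and completes the orthogonal case.

For Gaussian weights, $A^lQ^lA^l+E^l$ depends on $O^l$ only through $O^lx^{l-1}$. Resampling this vector is a rank one change that produces an independent Gaussian matrix $\tilde O$. The matrix $\tilde O\tilde O^T$ is orthogonally invariant, has norm $O(1)$, and converges to the Marchenko–Pastur law. The same clipping argument gives the second step of the free layer. ∎

## 2 Derivation of the master equation

**Proof of Lemma 2.** Expand $\kappa_n(B\cdot Q+E\cdot1)$ by multilinearity, and apply (5) with each $(a_i,b_i)$ equal to $(B,Q)$ or $(E,1)$. A singleton of $\pi$ contributes $1$ if it carries $B$ and $0$ if it carries $E$. The partition into singletons therefore gives $\kappa_n(Q)$.

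Suppose that $\pi$ has exactly one larger block, of size $m$. Then $\mathrm{Kr}(\pi)$ consists of $m$ cyclic intervals, each starting at an element of that block. An interval of length $d$ contributes $\kappa_d(Q)$ if its first position carries $B$, and $\mathbf 1_{d=1}$ if that position carries $E$.

A block with one marked element is specified by a starting position, chosen in $n$ ways, and a composition of $n$ into $m$ lengths. Since cumulants are cyclically invariant, these terms sum to $\frac nm[w^n]\kappa_m(C(w)B+wE)$. The remaining terms form $T_n$. ∎

Apart from the term $\kappa_n(Q)$, the right side of (8) involves only $\kappa_1(Q),\dots,\kappa_{n-1}(Q)$, because in every other term $\mathrm{Kr}(\pi)$ has at least two blocks. This allows induction on $n$.

**Proof of Theorem 3.** In cumulants of order at least two we may replace $B$ by $X$. Such a cumulant, with $i$ entries $X$ and $j$ entries $E$, equals $\langle X^iE^j\rangle$ plus a linear combination of products of two or more moments. It is therefore $\nu_{ij}/L+o(1/L)$.

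Assume that the first $n-1$ cumulants converge, uniformly in $\ell$, to the coefficients of the solution of (9). Then $T_n=O(L^{-2})$, and one layer changes the $n$th cumulant by
$$
\frac nL\,[w^n]\,\Psi\big(C(\ell,w),w\big)+o(1/L),
$$
uniformly over layers. Summing over layers gives a Riemann sum for the $n$th coefficient of (9). ∎

## 3 Universality of the cumulants

Write $v=t/L$. By (3),
$$
\langle X^2\rangle=v+s_1,\qquad\langle E^2\rangle=v,\qquad\langle XE\rangle=0.
$$

**Moments of one layer.** Admissibility gives the global bounds $|\phi''(x)|\le K|x|^{k-1}$ and $|\phi'(x)^2-\phi'(0)^2|\le K|x|^k$. By dominated convergence, as $q\to0$,
$$
\frac{\phi''(\sqrt qZ)}{q^{(k-1)/2}}\to cZ^{k-1},\qquad
\frac{\phi'(\sqrt qZ)^2-\phi'(0)^2}{q^{k/2}}\to\frac{2c\,\phi'(0)}{k}Z^k\tag{S1}
$$
in every $L^m$. Together with $\langle\phi^2\rangle\sim\phi'(0)^2q$ and $\sigma_w^2\to\phi'(0)^{-2}$, this gives (17) and the values of $q$ in Table 1.

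The ratios $\|X\|_m/\|X\|_2$ and $\|E\|_m/\|E\|_2$ are continuous in $q>0$, and by (S1) they have finite limits at $q=0$. They are thus bounded on $(0,q_0]$. By Hölder's inequality, all joint moments of $(X,E)$ of degree $m$ are $O(v^{m/2})$. Hence every joint cumulant of $(B,E)$ of order $m\ge2$ satisfies
$$
|\kappa_m|\le K_m\,v^{m/2}.\tag{S2}
$$
This also holds for the Marchenko–Pastur step, since $v\ge1$ for Gaussian weights. In the double scaling limit $v=O(1/L)$, so $\nu_{ij}=0$ for $i+j\ge3$, as claimed in Section 4.2.

**Proof of Theorem 4.** Put $\delta=L^{-1}+(Lt)^{-1/2}$, which is bounded because $t\ge t_0$. Let $t^{n-1}\beta_n^{(j)}$ be the $n$th cumulant after $j$ free layers. We prove by induction on $n$ that
$$
\beta_n^{(j)}=c_n\,(j/L)^{n-1}+O(\delta)\qquad(0\le j\le L),\tag{S3}
$$
and that each step of the form (7) changes $\beta_n$ by $O(1/L)$. For $n=1$ both claims hold, since $\beta_1=\sinh a$ throughout.

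Consider a term of (5) in which the blocks of $\pi$ that are not singletons have sizes $m_1,\dots,m_p$, with $p\ge1$. Then $\mathrm{Kr}(\pi)$ has $1+\sum_i(m_i-1)$ blocks. By the induction hypothesis, a block of $\mathrm{Kr}(\pi)$ of size $d$ contributes $O(t^{d-1})$. By (S2), the whole term is at most a constant times
$$
t^{n-1}\prod_{i=1}^pv^{m_i/2}\,t^{1-m_i}=t^{n-1}\prod_{i=1}^p\frac{(Lt)^{1-m_i/2}}{L}.
$$
This is always $O(t^{n-1}/L)$, which proves the second claim. It is $O(t^{n-1}\delta/L)$ unless $p=1$ and $m_1=2$.

These remaining terms are the $m=2$ term of (8), namely
$$
\frac n2\,[w^n]\big(\langle X^2\rangle\,C(w)^2+v\,w^2\big).
$$
For orthogonal weights, $\langle X^2\rangle=v$. For Gaussian weights, $\langle X^2\rangle=v-1$, and the second step adds $\frac n2[w^n]C(w)^2$. The lower $\beta_d$ change by $O(1/L)$ between the two steps, which affects the increment of $\beta_n$ only by $O(L^{-2})$. In both cases,
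$$
\beta_n^{(j+1)}-\beta_n^{(j)}=\frac n{2L}\Big(\mathbf 1_{n=2}+\sum_{d=1}^{n-1}\beta_d^{(j)}\beta_{n-d}^{(j)}\Big)+O(\delta/L).
$$
By the induction hypothesis and (10), the right side equals $(n-1)c_n(j/L)^{n-2}/L+O(\delta/L)$. Summing over $j$ from $\beta_n^{(0)}=0$ gives (S3). The case $j=L$ is (13). ∎

## 4 Extraction of the densities

We locate the boundary of the physical branch explicitly, in the manner of Biane [15].

**Lemma S1.** *Let $U=\{\xi+i\eta:\ \xi_-<\xi<\xi_+,\ |\eta|<\eta_0(\xi)\}$, where $\eta_0$ is continuous, positive inside the interval and zero at its ends. Let $f$ be meromorphic near $\overline U$ and real on $\mathbb R$ and on $\partial U$, with $\operatorname{Im}f<0$ on the upper half $U^+$. Suppose that its only pole in $\overline U$ is a simple pole $p\in(\xi_-,\xi_+)$.*

*Then $f$ maps $U$ conformally onto the complement of $I=[f(\xi_-),f(\xi_+)]$ in the Riemann sphere, and it maps the upper arc of $\partial U$ homeomorphically onto $I$. If $g$ is holomorphic near $\overline U$, real on $\mathbb R$ and zero at $p$, then $g\circ f^{-1}$ is the Stieltjes transform of the density on $I$ whose value at $f(y)$ is $\operatorname{Im}g(y)/\pi$, for $y$ on the upper arc.*

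*Proof.* The real curve $f(\partial U)$ has winding number zero about every nonreal point. By the argument principle, $f$ takes each nonreal value exactly once in $U$. It therefore maps $U^+$ conformally onto the lower half-plane. By Carathéodory's theorem, it maps $\partial U^+$ homeomorphically onto $\mathbb R\cup\{\infty\}$. The real segment goes to the arc through $\infty$, so the upper arc goes to $I$. Reflection gives the statement for $U$. The last claim is Cauchy's formula, with the contour collapsed onto $I$. ∎

**The domain.** Put $\theta=1/t\ge0$ and
$$
f_\theta(y)=\frac{\cosh y}{y-a}+\theta\sinh y.
$$
For $0<\eta<\pi$, a direct computation gives
$$
\operatorname{Im}f_\theta(y)=\frac{\cosh\xi\,\sin\eta}{|y-a|^2}\Big[(\xi-a)\tanh\xi+\theta|y-a|^2-\eta\cot\eta\Big].
$$
Let $U_\theta$ be the part of the strip $|\eta|<\pi$ in which the bracket is negative. The function $\eta\cot\eta-\theta\eta^2$ decreases strictly from $1$ to $-\infty$ on $[0,\pi)$. So $U_\theta$ is a union of symmetric vertical segments, lying over $\xi=a$ and over the points where $(\xi-a)P(\xi)<0$, with
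$$
P(\xi)=\tanh\xi+\theta(\xi-a)-\frac1{\xi-a}.
$$
On each side of $a$, the function $P$ increases strictly and changes sign. Call its zeros $\xi_-<a<\xi_+$. Then $U_\theta$ and $f_\theta$ satisfy the hypotheses of Lemma S1, and the upper arc of $\partial U_\theta$ is (14). Since $f_\theta'(\xi)=P(\xi)\cosh\xi/(\xi-a)$, we also have
$$
f_\theta(\xi_-)=\max_{\xi<a}f_\theta(\xi),\qquad f_\theta(\xi_+)=\min_{\xi>a}f_\theta(\xi).\tag{S4}
$$

**Proof of Proposition 5(ii).** Apply Lemma S1 with $f=f_0$ and $g=\sinh y-\sinh a$. By (11), for large $z$,
$$
g\circ f^{-1}(z)=R(1/z)-c_1=\sum_{n\ge2}c_nz^{1-n},
$$
which identifies the moments. The density is $\operatorname{Im}\sinh y/\pi=\cosh\xi\sin\eta/\pi$. Taking imaginary parts in $\cosh y=x(y-a)$, with $x$ real, gives $x=\sinh\xi\sin\eta/\eta$. ∎

**Proof of Proposition 5(i).** Take $f=tf_\theta$ and $g=1/(tf_0)=(y-a)/(t\cosh y)$. The nonreal points of $\overline{U_\theta}$ lie in $U_0$, where $f_0$ is nonreal off the real axis. Hence $g$ is holomorphic near $\overline{U_\theta}$, and $\operatorname{Im}g>0$ on the open upper arc.

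The function $G=g\circ f^{-1}$ satisfies
$$
z=\frac1G+\sinh y,\qquad y=a+tG\cosh y.
$$
So $G\sim1/z$ at infinity, and $z=1/G+R(tG)$ by (11). By Lemma S1, $G$ is the Stieltjes transform of a probability density, whose free cumulants are $t^{n-1}c_n$. On the arc $z$ is real, so $\operatorname{Im}G=|G|^2\operatorname{Im}\sinh y$. Since $|\cosh y|^2=\sinh^2\xi+\cos^2\eta$, this is (15). ∎

## 5 Counting negative eigenvalues

We prove Theorem 7, writing $t=\sigma_0^2$. The law $\rho_{t,a}$ has no atoms. By Proposition 1 and Corollary 6(i), the fraction of negative eigenvalues therefore converges to $n(a)=\rho_{t,a}((-\infty,0))$. It remains to compute this number.

**The threshold.** Put $F(y)=y+t\coth y$. By (S4), the left edge of $\rho_{t,a}$ is
$$
\max_{\xi<a}\ \cosh\xi\,\Big(\tanh\xi-\frac t{a-\xi}\Big).
$$
It is nonnegative exactly when $a\ge F(\xi)$ for some $\xi>0$. The minimum of $F$ on $(0,\infty)$ is attained at $\xi_*=\operatorname{arsinh}\sqrt t$, and it equals $a_*$. This proves (18). By the symmetry $(a,y,x)\mapsto(-a,-y,-x)$, we have $n(a)=1$ exactly when $a\le-a_*$.

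**A formula for $n(a)$.** Let $|a|<a_*$. Then $0$ is interior to the support, so $x(y)=0$ at some point $y$ of the arc with $0<\eta<\pi$. By (15), this means $F(y)=a$.

On $U_\theta^+$ we have $G\,dz=d\Phi$, where
$$
\Phi(y)=\log\frac{\cosh y}{y-a}+\frac{(y-a)^2}{2t}
$$
and the argument of the logarithm is taken in $[-\pi,0]$. Integrating the density from the left edge to $0$ gives $\pi n(a)=\operatorname{Im}[\Phi(y)-\Phi(\xi_-)]$. Here $\operatorname{Im}\Phi(\xi_-)=-\pi$ and $y-a=-t\coth y$. Therefore
$$
n(a)=\frac1\pi\operatorname{Im}\Big[\log\sinh y+\frac t2\coth^2y\Big],\tag{S5}
$$
with $\arg\sinh y\in(0,\pi)$.

**Dependence on $a$.** We have
$$
\operatorname{Im}F(y)=\eta-\frac{t\sin\eta\cos\eta}{\sinh^2\xi+\sin^2\eta}.
$$
This is positive for $\pi/2\le\eta<\pi$. For $0<\eta<\pi/2$, it has the sign of
$$
\sinh^2\xi-\Big(t\,\frac{\sin2\eta}{2\eta}-\sin^2\eta\Big),
$$
and the term in parentheses decreases strictly from $t$ to $-1$. So Lemma S1 applies to $F$, with pole $0$, endpoints $\pm\xi_*$ and $I=[-a_*,a_*]$. The point $y$ in (S5) must be the unique preimage $y(a)=\xi(a)+i\eta(a)$ of $a$ on the upper arc of this new domain.

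Choosing $g(y)=y/t$ shows that $F^{-1}/t$ is the Stieltjes transform of a probability law with density $\eta(a)/(\pi t)$. This law is symmetric, since $F$ is odd. Let $\tilde Y$ have this law.

The derivative of the bracket in (S5) with respect to $y$ is $F'(y)\coth y$. Hence
$$
n'(a)=\frac1\pi\operatorname{Im}\coth y(a)=-\frac{\eta(a)}{\pi t}.
$$
Since (S5) tends to zero as $a\uparrow a_*$, we conclude that $n(a)=\mathbb P(\tilde Y>a)$.

At the endpoint, $F'(\xi_*)=0$ and $F''(\xi_*)=2\sqrt{(1+t)/t}$. So $\eta(a)\sim(t/(1+t))^{1/4}\sqrt{a_*-a}$, and integration gives the asymptotic formula in (ii).

**Identification of $\tilde Y$.** For an integer $j\geq1$, Cauchy's formula and an integration by parts give
$$
\mathbb E\,e^{2j\tilde Y}=\frac1{2\pi i}\oint e^{2jz}\,\frac{F^{-1}(z)}t\,dz=\frac1{2jt}\operatorname*{Res}_{y=0}e^{2jF(y)}.
$$
Substitute $m=1/(e^{2y}-1)$, and put $\Lambda(m)=\frac{1+m}me^{4tm}$. Then $e^{2F}=e^{2t}\Lambda(m)$ and $dy=-dm/(2m(1+m))$. A small loop in $y$ becomes a large loop in $m$ with the opposite orientation. Since $\Lambda'/\Lambda=4t-\frac1{m(1+m)}$ and $\oint\Lambda^{j-1}\Lambda'\,dm=0$, we obtain
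$$
\mathbb E\,e^{2j(\tilde Y-t)}=\frac1{4jt}\cdot\frac1{2\pi i}\oint\frac{\Lambda(m)^j\,dm}{m(1+m)}=\frac1j\operatorname*{Res}_{m=0}\Lambda(m)^j.
$$
Now $\Lambda(m)=(1+m)/(mS(m))$ with $S(m)=e^{-4tm}$, so $\Lambda$ is the inverse of the moment generating function of $s^2$. By Lagrange inversion, the right side is the $j$th moment of $s^2$. As $\tilde Y$ is bounded, it has the law of $Y=t+\log s$. This proves (i).

**Part (iii).** Since $\phi$ is not linear, the identity after (2) gives $\sigma_b>0$. Each preactivation then has a density, so $J$ is almost surely invertible. By Sylvester's law of inertia, the number of eigenvalues of $(J^TJ)^{-1}H/\gamma$ below $-\sinh a$ equals the number of negative eigenvalues of $Q_a$. By (i) and the symmetry of $Y$, their fraction converges to
$$
\mathbb P(Y>a)=\mathbb P(\sinh Y<-\sinh a)
$$
for every real $a$. ∎
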